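# More Clusters Than Examples: Minimax Recovery of Smooth, Separated Classification Fields From Unlabelled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification field is an infinite $K$-ary cluster hierarchy in $\mathbb R^d$, produced by applying one local refinement rule at the scales $s,s^2,\dots$. So far, such fields have been learned from labelled trees of centres. We study the clustering problem itself. The learner sees only $n$ unlabelled points, drawn uniformly from the leaves and perturbed by centred noise of norm at most $\sigma$. We assume that the rule is $\beta$-Hölder, that level-$l$ clusters are at least $gs^l$ apart for some $g>0$, and that the numerical parameters of the model are known. With $\gamma=\log K/\log(1/s)$, we prove that the minimax error, in both the Hausdorff and the $\infty$-Wasserstein distance, has order

$$\Big(\frac{\log n}{n}\Big)^{\frac{1+\beta}{\gamma}}+\Big(\frac{\sigma^2\log n}{n}\Big)^{\frac{1+\beta}{2+2\beta+\gamma}}+\sigma^{1+\beta}.$$

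The lower bound holds whenever the class contains a constant rule with some slack. The upper bound has constants independent of $d$ and is attained in $O(dn^2)$ arithmetic operations. When $g>2s/(1-s)$, it follows that $n$ noiseless points locate of order $(n/\log n)^{1+\beta}$ clusters, almost all of which contain no data. The proof rests on a rigidity result: two separated self-similar codings of one set, with the same $K$ and $s$ and no rotations, differ by a transducer with boundedly many states.

## 1 Introduction

A dendrogram built on $n$ points has at most $n$ leaves. Li, Hong, Kratsios, Sáez de Ocáriz Borde and McNicholas [1] introduced classification fields to go past this limit. If every cluster is split by the same local rule, then a few examples might determine many more clusters than there are examples.

Their experiments support this idea, but their theorem concerns representation. It constructs a ReLU network that interpolates the true rule at every centre down to the target depth. Their training procedure also takes a hierarchy as input, complete with centres, parents and consistently ordered children, and they leave noisy and weakly aligned hierarchies open. In a clustering problem, none of this information is supplied.

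> *Can unlabelled, noisy points reveal clusters that contain no data, or that are smaller than the noise? If so, exactly how deep can one see?*

We determine the answer, up to constants, for smooth fields with separated clusters. Used directly, the sample resolves the hierarchy down to the scale $(\log n/n)^{1/\gamma}+\sigma$. Smoothness of the rule raises both terms to the power $1+\beta$. Between these two regimes lies a third, in which the error is that of nonparametric regression, although no covariates are observed.

There are three obstacles. First, the limit set is a Cantor set, so there is no surface to approximate by polynomials. We show instead that, within a small cluster, the position of a leaf is nearly a linear function of finitely many universal features of its address.

Second, addresses are not identifiable. The same set can carry different self-similar codings, and a regression model that is correct in one need not be correct in another. We prove that only finitely many changes of coding can occur, uniformly over the model, so one enlarged feature space is correct for all of them.

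Third, reading long addresses requires an accurate fit, and an accurate fit requires long addresses. We alternate the two steps and gain one level per round.

In summary, our contributions are the following. We find the minimax rate, including its logarithms, and attain it with a polynomial-time estimator. We prove the uniform finiteness of recodings, which allows arbitrarily narrow gaps. Finally, we show that the gain from smoothness persists under unbalanced sampling and small adversarial perturbations, and that it can disappear when clusters touch.

## 2 Related Work

**Cluster trees and singular distributions.** Density cluster trees are estimated in [2], and singular measures are treated in [3]. For a measure giving mass at least $ct^\gamma$ to balls of radius $t$, the sample approximates the support at rate $(\log n/n)^{1/\gamma}$ [4]. Wasserstein rates of the empirical measure are also governed by dimension [5]. These guarantees stop at the sample spacing.

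**Manifold estimation.** The closest statistical results concern smooth manifolds. Aamari and Levrard [6] estimate a $C^k$ manifold of dimension $d_0$ at rate $(\log n/n)^{k/d_0}+\sigma$ by local polynomials. Kim and Zhou [7] show that the logarithm is necessary when $k=2$. We take the idea of local finite-dimensional fitting from this literature. Our middle term has the form of Stone's sup-norm regression rate [8], and our lower bounds use standard testing reductions [9].

**The fractal inverse problem.** Fitting a recursive model to a set goes back to Barnsley et al. [10]. Bloem and de Rooij [11] fit similitudes to a point cloud by an EM algorithm with latent addresses, which they evaluate experimentally. Our refinement step is a hard-assignment version of that idea, analysed in the spirit of results for Lloyd's algorithm [12]. Gibson and Lamb [13] learn iterated function systems from time series. We know of no earlier minimax rate for a smoothly generated fractal observed through unordered samples.

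**Rigidity and expansions.** Feng and Wang [14] study the different systems that generate one self-similar set. Elekes, Keleti and Máthé [15] show that a separated self-similar set cannot overlap almost entirely with a small nontrivial perturbation of itself. Proposition B.2 develops this phenomenon into a bound that is uniform over pairs of sets and over dimensions. Transducers have been used to build bi-Lipschitz maps between fractals [16]. Our features are weighted iterated sums [17], related to the $q$-binomial coefficients of words [18].

## 3 Sampling From Infinite Depth Hierarchies

### 3.1 Smooth Generators With a Gap

Fix $K\ge2$ and $0<s<1$, and put
$$\gamma=\frac{\log K}{\log(1/s)},\qquad \Lambda=\frac2{1-s}.$$
A *generator* is a tuple $r=(r_1,\dots,r_K)$ of maps $\mathbb R^d\to\mathbb R^d$ with $|r_k|\le1$, where $|\cdot|$ is the Euclidean norm. As in [1], it assigns a centre to every finite word $\alpha$ over $[K]=\{1,\dots,K\}$:
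$$x_\varnothing=x_0,\qquad x_{\alpha k}=x_\alpha+s^{|\alpha|+1}r_k(x_\alpha).$$

**Leaves and clusters.** Let $\Omega$ be the set of infinite words $\omega=\omega_1\omega_2\cdots$, called *addresses*, and let $\nu$ be its uniform product measure. Put $\rho(\omega,\omega')=s^i$, where $i$ is the first index at which the words differ. The centres along $\omega$ converge to a *leaf* $x_\omega$, and
$$|x_\omega-x_{\omega'}|\le\Lambda\rho(\omega,\omega').$$
The *level-$l$ clusters* are the sets $A_\alpha=\{x_{\alpha\omega}:\omega\in\Omega\}$ with $|\alpha|=l$. The *limit set* is $A=A_\varnothing$. The *limit distribution* $\mu$ is the law of $x_\omega$ under $\nu$.

**Definition 3.1 (Smooth separated fields).** For $\beta>0$, $M\ge1$ and $g>0$, the class $\mathcal F$ consists of the pairs $(r,x_0)$ such that $\|r_k\|_{C^\beta}\le M$ for every $k$ and
$$|x_\omega-x_{\omega'}|\ge g\,\rho(\omega,\omega')\qquad\text{for all }\omega,\omega'\in\Omega.\tag{1}$$

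The Hölder norm is recalled in Appendix A. Condition (1) says that level-$l$ clusters are at least $gs^l$ apart. In the notation of [1], it holds with $g=s_{\rm sep}-2\lambda_{\max}s/(1-s)$ whenever this number is positive. The residuals $r_k(x)$ need not span $\mathbb R^d$.

### 3.2 The Observation Model

We observe
$$Y_i=x_{\omega^i}+\xi_i,\qquad i=1,\dots,n,\tag{2}$$
where the pairs $(\omega^i,\xi_i)$ are i.i.d. and
$$\omega^i\sim\nu,\qquad |\xi_i|\le\sigma,\qquad \mathbb E[\xi_i\mid\omega^i]=0.$$
The noise law is unknown and may depend on the address. The estimator knows $(K,s,\beta,M,g,\sigma)$. It does not know the rule, the root or any address.

We measure error by the Hausdorff distance $d_H$ and by $W_\infty$, the least $t$ for which two laws admit a coupling at distance at most $t$ almost surely. Note that $d_H(\operatorname{supp}\hat\mu,A)\le W_\infty(\hat\mu,\mu)$.

## 4 Theoretical Guarantees

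For $n\ge2$ and $0\le\sigma\le1$, define
$$\delta(n,\sigma)=\Big(\frac{\log n}{n}\Big)^{\frac{1+\beta}{\gamma}}+\Big(\frac{\sigma^2\log n}{n}\Big)^{\frac{1+\beta}{2+2\beta+\gamma}}+\sigma^{1+\beta}.$$

**Theorem 4.1 (Dimension-Free Recovery From Unlabelled Data).** *There is an estimator $\hat\mu$ such that, for every field in $\mathcal F$ and every noise law in (2),*
$$\mathbb P\big(W_\infty(\hat\mu,\mu)\le C\,\delta(n,\sigma)\big)\ge1-\frac1n .$$
*The constant $C$ depends only on $(K,s,\beta,M,g)$. Given finite tables depending on the same parameters, a finite description of $\hat\mu$ is computed in $O(dn^2)$ real arithmetic operations.*

**Theorem 4.2 (Matching Lower Bound).** *Suppose that some constant generator $r_k\equiv a_k$, with $\max_k|a_k|<1$, satisfies (1) with a constant strictly larger than $g$. There are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$, all $\sigma\in[0,1]$ and every estimator $\hat A$, some field in $\mathcal F$ and some noise law in (2) give*
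$$\mathbb P\big(d_H(\hat A,A)\ge c\,\delta(n,\sigma)\big)\ge\frac14 .$$

The proofs are in Appendices C and D. Each term of $\delta$ has its own cause.

| Noise level | Dominant term | Obstruction |
|---|---|---|
| $\sigma\le(\log n/n)^{(1+\beta)/\gamma}$ | first | The rule can change inside an unsampled cluster. |
| intermediate | second | Noise hides a small displacement of one cluster. |
| $\sigma\ge(\log n/n)^{1/(\gamma+2\beta)}$ | third | Two fields can have the same observed law. |

The error is $o(\sigma)$ whenever $(\log n/n)^{(1+\beta)/\gamma}\ll\sigma\ll1$. When gaps exceed diameters, the two theorems also count the recoverable clusters.

**Corollary 4.3 (More Clusters Than Examples).** *Assume $g>\Lambda s$. With probability at least $1-1/n$, the following holds for every $l\ge1$ with $(g-\Lambda s)s^l>4C\delta(n,\sigma)$. Single linkage on $\operatorname{supp}\hat\mu$ at threshold $(g+\Lambda s)s^l/2$ returns exactly $K^l$ sets. They can be indexed so that $d_H(\hat A_\alpha,A_\alpha)\le C\delta(n,\sigma)$, and every point of $A_\alpha$ is nearer to $\hat A_\alpha$ than to any of the others.*

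*Conversely, under the hypotheses of Theorem 4.2, if $s^l<c\delta(n,\sigma)$, then no estimator locates all level-$l$ clusters within Hausdorff distance $s^l$ with probability above $3/4$, uniformly over the model.*

The number of recoverable clusters is therefore of order $\delta(n,\sigma)^{-\gamma}$. Without noise, this is $(n/\log n)^{1+\beta}$.

Uniform sampling and centred noise are needed only to estimate masses and to go below the noise level. For $0<p\le1/K$, consider any address law $P$ with
$$P(\alpha k\Omega)\ge p\,P(\alpha\Omega)\qquad\text{for all }\alpha,k,\tag{3}$$
and put $\gamma_p=\log(1/p)/\log(1/s)$.

**Theorem 4.4 (Unbalanced Clusters and Adversarial Perturbations).** *Let the field belong to $\mathcal F$, and let the addresses be i.i.d. from an unknown law satisfying (3), with $p$ known. Let $Y_i$ be arbitrary points with $|Y_i-x_{\omega^i}|\le\sigma\le1$. There is an estimator such that, with probability at least $1-1/n$,*
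$$d_H(\hat A,A)\le C\Big[\Big(\frac{\log n}{n}\Big)^{(1+\beta)/\gamma_p}+\sigma\Big],$$
*where $C$ depends only on $(K,s,\beta,M,g,p)$. Under the hypothesis of Theorem 4.2, this rate is optimal up to the logarithm.*

Our last result describes the role of the gap.

**Proposition 4.5 (Fields Without a Gap).** *Omit (1) from Definition 3.1, and assume $|x_0|\le1$ and $\sigma=0$ in (2).*

1. *If $d=1$ and $s=1/K$, so that $\gamma=1$, then for every $\beta$ and every estimator there is a field on which the Hausdorff error is at least $1/(4Kn)$ with probability at least $1/4$.*
2. *For all $K,s,\beta,M,d$ and every $\eta>0$, there are a constant $C$, depending on all of these, and an estimator $\hat\mu$ with the following property. With probability at least $1-1/n$, the laws $\hat\mu$ and $\mu$ can be coupled within distance $C(\log n/n)^{(1+\beta)/\gamma}$ outside an event of probability $\eta$.*

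The last three results are proved in Appendix E.

## 5 Conclusion

For smooth, separated classification fields, unlabelled data determine polynomially more clusters than there are observations. Without noise, the sample fills about $\log_K(n/\log n)$ levels, and smoothness multiplies the visible depth by $1+\beta$. Supplied centres, aligned child slots and low ambient dimension are all unnecessary. Appendix F lists the restrictions that remain.

## Appendix A: Preliminaries

**Notation.** We write $\omega|_l$ for the first $l$ letters of $\omega$. A *depth-$l$ cylinder* is a set of words with prescribed letters up to index $l$. Unless stated otherwise, constants $c,C$ depend only on the model parameters other than $d,n,\sigma$, and may change between lines.

For $b>0$, the norm $\|f\|_{C^b}$ is the maximum of $\sup\|D^jf\|$ over integers $0\le j<b$ and of the Hölder constant of $D^{\lceil b\rceil-1}f$ with exponent $b-\lceil b\rceil+1$. Derivatives carry operator norms, so the Taylor and Leibniz estimates do not depend on $d$.

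**Background.** Besides Chernoff's bound, we use two standard results.

* *Hoeffding's inequality in Hilbert space* [19]. The mean of $N$ independent centred vectors of norm at most $B$ has norm above $t$ with probability at most $2\exp(-Nt^2/(2B^2))$.
* *Yatracos' selection rule* [20, Chapter 6]. Given $N$ candidate densities and $n$ i.i.d. samples from a density, one can select a candidate whose total variation error is at most three times the best one plus $C\sqrt{\log(Nn)/n}$, with probability at least $1-1/n$.

## Appendix B: The Local Structure of a Field

### B.1 Universal Features

For a list $I=((k_1,j_1),\dots,(k_q,j_q))$ with $k_i\in[K]$ and integers $j_i\ge1$, put $|I|=\sum_i j_i$. For a finite or infinite word $\omega$, define
$$S_I(\omega)=\sum_{l_1<\dots<l_q}\ \prod_{i=1}^q s^{j_il_i}\,\mathbf 1\{\omega_{l_i}=k_i\},\qquad S_\varnothing=1 .$$
Let $V$ be the span of the functions $S_I$ on $\Omega$ with $|I|\le\lceil\beta\rceil$. This space is finite-dimensional. Its elements are $\rho$-Lipschitz, because the terms with $l_q\ge l$ sum to $O(s^l)$. It is also invariant under the shifts $f\mapsto f(k\,\cdot)$, because
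$$S_I(k\omega)=s^{|I|}\big(S_I(\omega)+\mathbf 1\{k=k_1\}S_{I'}(\omega)\big),$$
where $I'$ is $I$ without its first entry.

**Lemma B.1 (Local Expansion).** *Suppose $\|r_k\|_{C^\beta}\le M$ for all $k$. For each word $\alpha$, with $h=s^{|\alpha|}$, there is $f_\alpha\in V^d$ such that*
$$\sup_{\omega\in\Omega}|x_{\alpha\omega}-f_\alpha(\omega)|\le Ch^{1+\beta}.$$

*Proof.* Write $y_l=x_{\alpha\,\omega|_l}$, so that $y_l=y_{l-1}+hs^lr_{\omega_l}(y_{l-1})$. We claim that for $0<b\le\beta$ and $f\in C^b(\mathbb R^d;\mathbb R^d)$ there are vectors $c_I$, independent of $\omega$ and $N$, with
$$\Big|f(y_N)-\sum_{|I|<b}c_IS_I(\omega|_N)\Big|\le C\|f\|_{C^b}h^b\qquad(N\ge0).\tag{4}$$

We induct on $\lceil b\rceil$. Taylor's theorem gives
$$f(y_l)-f(y_{l-1})=\sum_{1\le j<b}(hs^l)^jf_{\omega_l,j}(y_{l-1})+O\big(\|f\|_{C^b}(hs^l)^b\big),$$
where $f_{k,j}=D^jf[r_k,\dots,r_k]/j!$ satisfies $\|f_{k,j}\|_{C^{b-j}}\le C\|f\|_{C^b}$. Sum over $l\le N$. If $b\le1$, the sum over $j$ is empty and (4) follows. Otherwise, expand each $f_{k,j}(y_{l-1})$ by the induction hypothesis and use
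$$\sum_{l\le N}s^{jl}\mathbf 1\{\omega_l=k\}S_I(\omega|_{l-1})=S_{(I,(k,j))}(\omega|_N).\tag{5}$$
For each $j$, the new errors total at most $C\|f\|_{C^b}\sum_l(hs^l)^jh^{b-j}\le C\|f\|_{C^b}h^b$. This proves (4).

Finally, insert (4), with $f=r_k$ and $b=\beta$, into $x_{\alpha\omega}=x_\alpha+\sum_lhs^lr_{\omega_l}(y_{l-1})$. Then apply (5) with $j=1$. ∎

### B.2 Recoding Lemmata

Write elements of $\Omega_J=[J]\times\Omega$ as words $\omega_0\omega_1\cdots$. Extend $\rho$ by the same formula, so that words differing at index $0$ are at distance $1$. Let $\nu_J$ be the uniform measure on $\Omega_J$.

A *$\kappa$-chart* is a map $\phi:\Omega_J\to\mathbb R^d$ with $J\le\kappa$ and
$$\kappa^{-1}\rho(\omega,\omega')\le|\phi(\omega)-\phi(\omega')|\le\kappa\rho(\omega,\omega').$$
It is *flat* if $\phi(\omega)=b_{\omega_0}+\sum_{l\ge1}s^la_{\omega_l}$ for some vectors $b_j,a_k$. A *recoding* is a bijection $\Phi=\phi^{-1}\circ\psi:\Omega_{J'}\to\Omega_J$, where $\phi$ and $\psi$ are flat $\kappa$-charts with the same image, in any dimension.

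Recodings need not respect the tree. Let $\mathsf C=\{\sum_l3^{-l}e_l:e_l\in\{0,1\}\}$. The set $3\mathsf C\times\mathsf C$ consists of two translates of $\mathsf C\times\mathsf C$. It also consists of two translates of $3\mathsf C\times\frac13\mathsf C$. Both descriptions have $K=4$ and $s=1/3$, and they share no cylinder.

A *transducer* has a finite set of states and an initial state. At each step it reads one letter, writes one letter and moves to a new state, as a function of its current state and the letter read. It defines a 1-Lipschitz map $\Omega\to\Omega$.

**Proposition B.2 (Finitely Many Recodings).** *Let $m$ be the least integer with $4\kappa^2s^m\le1$. There is $N=N(K,s,\kappa)$ such that every recoding $\Phi$ has the following properties.*

1. *It sends $\nu_{J'}$ to $\nu_J$.*
2. *For each word $u=u_0\cdots u_m$, there are $j\in[J]$ and a transducer $T$ with at most $N$ states such that $\Phi(u\omega)=(j,T\omega)$ for all $\omega\in\Omega$.*

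*Proof.* Let $a_k$ and $a'_k$ be the digits of $\phi$ and $\psi$. Put
$$\pi(\omega)=\sum_{l\ge1}s^la_{\omega_l},\qquad \pi'(\omega)=s^m\sum_{l\ge1}s^la'_{\omega_l},\qquad B=\pi(\Omega),\qquad B'=\pi'(\Omega).$$

*Step 1: measures.* Each subset of $\Omega$ with positive diameter lies in a cylinder of the same diameter. A cylinder's $\nu$-measure is $K$ times its diameter to the power $\gamma$. Hence the Hausdorff measure of $\Omega$ is $\mathcal H^\gamma(\Omega)=1/K$. It follows that $B$ and $B'$ have finite positive measure, and that
$$\mathcal H^\gamma(B)\le K^m\kappa^{2\gamma}\,\mathcal H^\gamma(B').\tag{6}$$
A flat chart sends cylinders of equal depth to disjoint translates of one another. It therefore sends the uniform measure to normalized $\mathcal H^\gamma$ on its image. This proves property 1.

*Step 2: the transducer.* Let $E=\{t:t+B'\subseteq B\}$. For $t\in E$, define $T_t\omega=\pi^{-1}(t+\pi'(\omega))$.

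The set $\psi(u\Omega)$ is a translate of $B'$ with diameter less than $1/\kappa$. It therefore lies in a single set $b_j+B$, and $\Phi(u\omega)=(j,T_t\omega)$ for some $t\in E$.

For any $t\in E$ and $k\in[K]$, the set $t+\pi'(k\Omega)$ has diameter less than $s/\kappa$. It lies in a single set $sa_o+sB$ with $o\in[K]$. Consequently
$$T_t(k\omega)=o\,T_{t'}(\omega),\qquad t'=t/s+s^ma'_k-a_o\in E .$$
Thus $E$ serves as a set of states. It remains to bound its size.

*Step 3: every translation exposes a fixed fraction of $B'$.* For $v\ne0$, put
$$B'_v=\{y\in B':\operatorname{dist}(y+v,B')\ge|v|/2\}.$$
We claim that $\mathcal H^\gamma(B'_v)\ge K^{-m}\mathcal H^\gamma(B')$.

Let $l\ge0$ be least with $s^{m+l+1}<2\kappa|v|$. The images under $\pi'$ of the depth-$l$ cylinders have diameter less than $2\kappa^2|v|$, and distinct ones are at least $2|v|$ apart. In each such image $Q$, choose $y^*$ maximizing $\langle\cdot,v\rangle$.

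Every $y$ in the image of the depth-$(l+m)$ cylinder of $y^*$ has $|y-y^*|\le2\kappa^2s^m|v|\le|v|/2$. For $z\in Q$, this gives $\langle y+v-z,v\rangle\ge|v|^2/2$. For $z\in B'\setminus Q$, we have $|y+v-z|\ge|v|$. Hence $y\in B'_v$, which proves the claim.

*Step 4: counting states.* Fix $t_0\in E$. For $t\in E\setminus\{t_0\}$, the set $t+B'_{t-t_0}$ lies in $B$. Its points are at distance between $|t-t_0|/2$ and $|t-t_0|$ from $t_0+B'$. Two such sets are therefore disjoint when their values of $|t-t_0|$ differ by a factor of at least $4$. By Step 3 and (6), at most $K^{2m}\kappa^{2\gamma}$ of these sets can be pairwise disjoint.

Fix $y\in B'$ and identify each $t\in E$ with the word $\pi^{-1}(t+y)$. If two $\rho$-distances from $t_0$ differ by a factor of at least $s^{-m}\ge4\kappa^2$, the Euclidean distances differ by a factor of at least $4$. Grouping exponents modulo $m$, we find that $\rho(t_0,\cdot)$ takes at most $N_1=m\lceil K^{2m}\kappa^{2\gamma}\rceil$ nonzero values on $E$.

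This holds for every $t_0$. In the prefix tree of any finite subset of $E$, each word thus passes through at most $N_1$ branching vertices. Hence $|E|\le K^{N_1}$. ∎

**Lemma B.3 (Stability of Recodings).** *For every $\eta>0$ there is $\varepsilon=\varepsilon(K,s,\kappa,\eta)\in(0,\eta)$ with the following property. If the images of two flat $\kappa$-charts $\phi,\psi$ are within Hausdorff distance $2\varepsilon$, then $\|\psi-\phi\circ\Phi\|_\infty\le\eta/2$ for some recoding $\Phi$.*

*Proof.* Otherwise there are counterexamples $(\phi_i,\psi_i)$ whose image distances tend to zero. We may assume that $J$ and $J'$ are constant. Absorb constants into the $b_j$ and $b'_j$ so that $a_1=a'_1=0$, and translate both charts so that $b_1=0$.

All coefficient vectors are now bounded, and they span at most $2(\kappa+K)$ dimensions. After isometries they lie in one fixed Euclidean space, and along a subsequence they converge. The limits are flat $\kappa$-charts with equal images. Their recoding $\Phi$ satisfies $\|\psi_i-\phi_i\circ\Phi\|_\infty\to0$, a contradiction. ∎

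## Appendix C: Proof of Theorem 4.1

We first fix a feature space. We then divide the data into pieces with rough parametrizations, and finally refine each parametrization.

Sections C.1 and C.2 are also used for Theorem 4.4. There we assume only that the field is in $\mathcal F$, that the addresses are i.i.d. from a law satisfying (3), and that $|Y_i-x_{\omega^i}|\le\sigma$. Model (2) has $p=1/K$.

We work at a level $L$, with $h=s^L$, such that
$$np^L\ge C_0\log n,\qquad \tau:=\sigma/h\le1/C_0,\qquad h\le1/C_0.\tag{7}$$
The large constant $C_0$ is chosen last. In particular, $n$ is large and $K^L\le n$. Put $Z_i=Y_i/h$.

Call an event *likely* if it fails with probability at most $n^{-2}$. We intersect only a bounded number of likely events, so the total failure probability is at most $1/n$.

### C.1 The Feature Space

Choose $m_0\ge1$ with $s^{m_0}<g/(3\Lambda)$, and set
$$\kappa=2\max\{K^{m_0},\ \Lambda s^{-m_0},\ 1/g\}.$$
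Take $m$ and $N$ from Proposition B.2. Let $\mathcal T$ be the finite set of maps $T$ that arise there.

Let $W$ be the span of all $f\circ T$, where $f\in V$ and $T$ is any transducer with at most $N$ states. It is a finite-dimensional, shift-invariant space of Lipschitz functions. Let $F:\Omega\to\mathbb R^D$ list an $L^2(\nu)$-orthonormal basis of $W$.

For $|\alpha|=L$ and $T\in\mathcal T$, define
$$G(\omega)=G_{\alpha,T}(\omega)=x_{\alpha T(\omega)}/h .$$
An address in $\alpha T(\Omega)$ equals $\alpha T(\omega)$ for a unique $\omega$, which we call its *local address*. We record three facts.

* **(G1)** The map $G$ is $\kappa_1$-bi-Lipschitz for a constant $\kappa_1\ge1$.
* **(G2)** There is a deterministic matrix $\theta=\theta_{\alpha,T}\in\mathbb R^{d\times D}$ with $\|G-\theta F\|_\infty\le b$, where $b=Ch^\beta$ and $C\ge1$.
* **(G3)** We have $P(\alpha T(\Omega))\ge p^{L+2m}$. The conditional law of the local address satisfies (3) with $p^{2m+1}$ in place of $p$. It equals $\nu$ when $P=\nu$.

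Fact (G1) follows from (1), since recodings are $\kappa^2$-bi-Lipschitz. Fact (G2) is Lemma B.1 composed with $T$.

For (G3), the set $T(w\Omega)$ lies in a cylinder of depth $|w|$. It contains a cylinder of depth $|w|+2m$, because $\Phi^{-1}$ is $\kappa^2$-Lipschitz. These two inclusions give both inequalities. The last assertion follows from Proposition B.2(1).

### C.2 Initialization

**Proposition C.1 (Rough Local Parametrizations).** *Fix $\eta>0$ and assume (7) with $C_0$ large. In $O(dn^2)$ operations, one can divide the observations into blocks, divide each block into pieces, and attach a map $G^0:\Omega\to\mathbb R^d$ to each piece. The following hold on a likely event that depends only on the addresses.*

1. *Each block consists of all observations from a union of at most $\kappa$ level-$L$ clusters.*
2. *Each piece consists of all observations with address in some $\alpha T(\Omega)$, where $|\alpha|=L$ and $T\in\mathcal T$. These sets partition $\Omega$, and those belonging to one block have equal $\nu$-measure.*
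3. *For each piece, $\|G^0-G_{\alpha,T}\|_\infty\le\eta$.*

*Proof.* We may assume $\eta\le s^m/(8\kappa^3)$. Take $\varepsilon$ from Lemma B.3, and choose $m_1$ with $\Lambda s^{m_1}\le\varepsilon/6$. The probability that some depth-$(L+m_1)$ cylinder contains no address is at most $K^{L+m_1}\exp(-np^{L+m_1})$. By (7), it is likely that all of them are occupied. We work on this event.

*Blocks.* Join observations at distance at most $2\Lambda h$, and take the connected components as blocks. Observations from the same level-$L$ cluster are joined. Joined observations come from leaves at distance at most $3\Lambda h$, so by (1) their addresses share $L-m_0$ letters.

A block therefore consists of all observations from clusters $A_{\alpha_1},\dots,A_{\alpha_J}$ with a common ancestor at level $L-m_0$. In particular $J\le K^{m_0}$, and
$$\tilde\phi(j,\omega)=x_{\alpha_j\omega}/h$$
is a $(\kappa/2)$-chart.

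*A flat approximation.* Freeze the rule by setting
$$\phi(j,\omega)=x_{\alpha_j}/h+\sum_{l\ge1}s^lr_{\omega_l}(x_{\alpha_1}).$$
All centres descending from the $\alpha_j$ lie within $Ch$ of $x_{\alpha_1}$. Hence $\|\phi-\tilde\phi\|_\infty\le Ch^{\min(\beta,1)}$.

For large $C_0$, it follows that $\phi$ satisfies the $\kappa$-chart inequalities on pairs with $\rho\ge s$. Flatness extends them to all pairs by scaling. It also follows that the rescaled block $\mathcal Z=\{Z_i\}$ is within Hausdorff distance $\varepsilon/2$ of the image of $\phi$.

*Pieces.* The estimator selects any flat $\kappa$-chart $\psi$ whose image is within Hausdorff distance $\varepsilon$ of $\mathcal Z$. By Lemma B.3, some recoding satisfies
$$\|\psi-\tilde\phi\circ\Phi\|_\infty\le\eta.$$
Create one piece for each word $u=u_0\cdots u_m$, with $G^0=\psi(u\,\cdot)$. By Proposition B.2, the map $\tilde\phi(\Phi(u\,\cdot))$ equals some $G_{\alpha_j,T}$, and the corresponding address sets have equal measure.

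The sets $\tilde\phi(\Phi(u\Omega))$ are at least $s^m/\kappa^3$ apart, whereas $\eta+\tau\le s^m/(4\kappa^3)$. Assigning each $Z_i$ to the nearest set $\psi(u\Omega)$ is therefore correct. The margin allows these distances to be evaluated at a fixed finite depth.

*Cost.* Finding the blocks takes $O(dn^2)$ operations. To find $\psi$, take a maximal $(\varepsilon/8)$-separated subset $\mathcal Z'$ of $\mathcal Z$, and translate so that $0\in\mathcal Z'$. Its size is bounded, since $\mathcal Z$ lies within $\tau\le\varepsilon/50$ of the image of a chart.

Fix a subspace of dimension $\min\{d,|\mathcal Z'|+\lceil\kappa\rceil+K\}$ containing $\mathcal Z'$. Some isometry fixing $\mathcal Z'$ pointwise moves $\phi$ into this subspace, where its image is within $5\varepsilon/8$ of $\mathcal Z'$. Any chart within $7\varepsilon/8$ of $\mathcal Z'$ is acceptable. It therefore suffices to search a fixed finite net of flat charts in bounded dimension. ∎

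### C.3 Refinement Lemmata

We now assume model (2), so $p=1/K$. Put
$$\epsilon_n=\sqrt{K^L\log n/n}\le C_0^{-1/2}.$$
Within a piece, $\omega^i$ denotes the local address of observation $i$.

**Lemma C.2 (An Accurate Fit Reveals Addresses).** *Suppose $\|\hat G-G\|_\infty$ and $\tau$ are both at most $s^l/(8\kappa_1)$. Then $\omega^i|_l$ can be computed from $Z_i$ with $O(l)$ evaluations of $\hat G$.*

*Proof.* Choose $m_2$ with $4\kappa_1^2s^{m_2}\le1$. Suppose that $w=\omega^i|_{j-1}$ is known, where $j\le l$. Minimize $|\hat G(ww'111\cdots)-Z_i|$ over words $w'$ of length $m_2+1$. By (G1), the true continuation gives at most $s^j/(2\kappa_1)$. A continuation with the wrong first letter gives at least $3s^j/(4\kappa_1)$. The minimizer thus reveals letter $j$. ∎

Let $F_l(\omega)=\mathbb E_\nu[F\mid\omega|_l]$. Since $F_l\to F$ uniformly, there is a constant $l_0\ge1$ such that $\mathbb E F_lF_l^\top\succeq\frac34I$ for all $l\ge l_0$.

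For each $(\alpha,T)$, let $\hat\theta_l$ be the least-squares coefficient of $Z_i$ on $F_l(\omega^i)$, using the observations with address in $\alpha T(\Omega)$. Computing it requires only the first $l$ letters of their local addresses.

**Lemma C.3 (Addresses Improve the Fit).** *There is $C_1\ge1$, independent of $C_0$, such that on a likely event*
$$\|\hat\theta_lF-G\|_\infty\le C_1\big(b+(s^l+\tau)\epsilon_n\big)$$
*for all $|\alpha|=L$, all $T\in\mathcal T$ and all $l_0\le l\le\beta L$.*

*Proof.* Fix $(\alpha,T,l)$. Each probabilistic estimate below fails with probability $O(n^{-5})$. There are $O(n^2)$ triples, so a union bound will finish the proof.

By (G3) and Chernoff's bound, the number $n'$ of relevant observations is at least $cnK^{-L}$. Conditionally on their indices, they are i.i.d., with uniform local addresses and conditionally centred noise. Hoeffding's inequality gives
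$$\Gamma:=\frac1{n'}\sum_iF_l(\omega^i)F_l(\omega^i)^\top\succeq\tfrac12I.$$

Let $G_l=\mathbb E_\nu[G\mid\omega|_l]$, and decompose
$$Z_i=\theta F_l(\omega^i)+R_i+R_i',\qquad R_i=(G_l-\theta F_l)(\omega^i),\qquad R'_i=Z_i-G_l(\omega^i).$$
By (G2), $|R_i|\le b$. The vector $R_i'$ is centred given $\omega^i|_l$, and $|R_i'|\le\kappa_1s^l+\tau$. Hoeffding's inequality in the Frobenius norm yields
$$\Big\|\frac1{n'}\sum_iR_i'F_l(\omega^i)^\top\Big\|\le C(s^l+\tau)\epsilon_n .$$
The conclusion follows from (G2), the boundedness of $F$, and the identity
$$\hat\theta_l-\theta=\Big(\frac1{n'}\sum_i(R_i+R_i')F_l(\omega^i)^\top\Big)\Gamma^{-1}.\qquad∎$$

The lemma covers every $(\alpha,T)$. It therefore applies to the pieces of Proposition C.1, even though they were chosen from the same data.

*Proof of Theorem 4.1.* Let $h=s^L$ be the smallest integer power of $s$ that is at least
$$\max\{C_0,C_0^{1/\gamma}\}\cdot\max\Big\{\Big(\frac{\log n}n\Big)^{1/\gamma},\ \Big(\frac{\sigma^2\log n}n\Big)^{1/(2+2\beta+\gamma)},\ \sigma\Big\}.$$
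Then $h^{1+\beta}\le C\delta(n,\sigma)$. If $h>1/C_0$, return the point mass at $Y_1$, whose error is at most $\Lambda+1\le C\delta(n,\sigma)$. Otherwise (7) holds.

*Iteration.* Apply Proposition C.1 with $\eta=s^{l_0}/(8\kappa_1)$. Let $l_*$ be the largest integer with
$$s^{l_*+1}\ge16\kappa_1C_1(b+\tau).$$
Since $b\ge s^{\beta L}$, we have $l_*\le\beta L$. For large $C_0$, we also have $l_*\ge l_0$.

On each piece, start with $\hat G=G^0$. For $l=l_0,\dots,l_*$, decode $l$ letters of every local address, and then replace $\hat G$ by $\hat\theta_lF$.

We claim that round $l$ starts with $\|\hat G-G\|_\infty\le s^l/(8\kappa_1)$. This is true for $l_0$. If it is true for $l\le l_*$, then Lemma C.2 makes the decoding exact. By Lemma C.3, the new error is at most
$$C_1b+2C_1s^l\epsilon_n\le s^{l+1}/(8\kappa_1)$$
when $C_0$ is large. This proves the claim.

Since $s^{l_*}\le C(b+\tau)$, the last round gives
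$$h\|\hat G-G\|_\infty\le Ch(b+\tau\epsilon_n)\le C\Big(h^{1+\beta}+\sigma\sqrt{\frac{\log n}{nh^\gamma}}\Big)\le Ch^{1+\beta}.\tag{8}$$

*Masses.* By Chernoff's bound, it is likely that every level-$L$ cluster has empirical frequency within $K^{-L}/(3\kappa)$ of $K^{-L}$. Rounding a block's frequency to the nearest multiple of $K^{-L}$ then gives its exact mass. Dividing equally among its pieces gives the exact mass $w$ of each piece. By (G3),
$$\mu=\sum_{\rm pieces}w\,(hG)_*\nu.\qquad\text{We return}\qquad\hat\mu=\sum_{\rm pieces}w\,(h\hat G)_*\nu .$$
Couple the two measures through the piece and the local address. By (8), $W_\infty(\hat\mu,\mu)\le C\delta(n,\sigma)$.

*Cost.* Shift invariance gives fixed matrices $M_k$ with $F(k\omega)=M_kF(\omega)$. Therefore
$$F_l(\omega)=M_{\omega_1}\cdots M_{\omega_l}\int F\,d\nu,$$
and $F(w111\cdots)$ is computed in the same way. There are $O(\log n)$ rounds, so refinement costs $O(dn\log^3n)$ operations. ∎

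## Appendix D: Proof of Theorem 4.2

In this appendix, $x$ and $A_\alpha$ refer to the constant generator $(a_k)$ with root $0$. Constants may depend on this generator. Fix a unit vector $e$.

### D.1 Moving One Cluster at a Time

A perturbation of the rule near one cluster could also move a shallow centre, and with it a large subtree. The next lemma avoids this.

**Lemma D.1 (Independent Perturbations).** *Let $c_*>0$ be a sufficiently small constant, let $L\ge1$, and put $h=s^L$ and $t_*=c_*h^\beta$. There is a set $\mathcal G\subseteq[K]^L$ with $|\mathcal G|\ge\frac34K^L$, and there are fields $x^t$ in $\mathcal F$ indexed by $t\in[-t_*,t_*]^{\mathcal G}$, with the following properties.*

1. *We have $x^t_\omega=x_\omega+u(\omega)e$, where $u$ vanishes outside the cylinders of $\mathcal G$. On $\alpha\Omega$, the function $u$ depends only on $t_\alpha$, continuously. It satisfies $ut_\alpha\ge0$ and $|u|\le\Lambda|t_\alpha|h$ there.*
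2. *If $t'_\alpha=0$, then the limit sets satisfy $d_H(A^t,A^{t'})\ge c|t_\alpha|h$.*

*Proof.* Choose $j_0$ with $\Lambda s^{j_0}\le g/8$. Call a centre *shallow* if its level is less than $L+j_0$. There are at most $K^{L+j_0}$ shallow centres.

The open $(gh/2)$-neighbourhoods of the level-$L$ clusters are disjoint. Let $\mathcal G$ index those containing at most $4K^{j_0}$ shallow centres. Markov's inequality gives $|\mathcal G|\ge\frac34K^L$.

Choose $j_1$ with $K^{j_1}>4K^{j_0}$, and put $R=gs^{j_1}h/4$. Each $A_\alpha$ contains $K^{j_1}$ points at mutual distance at least $4R$. For $\alpha\in\mathcal G$, one of these points, $z_\alpha$, has no shallow centre within distance $R$.

Let $\Psi:\mathbb R^d\to[0,1]$ be smooth and radial, equal to $1$ on the ball of radius $1/2$, and supported in the unit ball. Define
$$r^t_k(x)=a_k+e\sum_{\alpha\in\mathcal G}t_\alpha\Psi\Big(\frac{x-z_\alpha}R\Big).$$
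The bumps have disjoint supports. For small $c_*$, we thus have $|r^t_k|\le1$ and $\|r^t_k\|_{C^\beta}\le M$. Differences of leaves change by at most $\Lambda t_*\rho(\omega,\omega')$, so the slack in the gap preserves (1).

*Property 1.* By induction on the level, no bump acts at a shallow centre. Every centre therefore moves by at most $\Lambda t_*h$, which is at most $R/8$ for small $c_*$. A perturbed centre that is not shallow and descends from $\alpha\in[K]^L$ lies within $gh/8+R/8$ of $A_\alpha$. No bump with another index can act on it. Hence, for $\alpha\in\mathcal G$ and $\omega\in\alpha\Omega$,
$$u(\omega)=t_\alpha\sum_{l>L}s^l\,\Psi\Big(\frac{x^t_{\omega|_{l-1}}-z_\alpha}R\Big).$$
This gives property 1.

*Property 2.* If $|x_\omega-z_\alpha|\le R/8$, then the perturbed centres along $\omega$ lie within $R/2$ of $z_\alpha$ from level $L+O(1)$ onwards. For such $\omega$, we have $|u(\omega)|\ge c|t_\alpha|h$.

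Assume $t_\alpha\ne0$ and put $U=\Lambda|t_\alpha|h$. Let $l\ge L$ be largest with $gs^l\ge2U$, and let $Q$ be the level-$l$ cluster containing $z_\alpha$. Its diameter is at most $2\Lambda U/g$, which is at most $R/8$ for small $c_*$.

Take the extreme point of $Q$ in the direction $\operatorname{sign}(t_\alpha)e$. It moves outwards by an amount $|u|\in[c|t_\alpha|h,U]$. Its new position is at distance at least $|u|$ from $Q$, at least $U$ from $A_\alpha\setminus Q$, and at least $gh/2$ from the other level-$L$ clusters of $A^{t'}$. ∎

### D.2 The Three Obstructions

Put $h_1=(\log n/n)^{1/\gamma}$ and $h_2=(\sigma^2\log n/n)^{1/(2+2\beta+\gamma)}$. It suffices to prove a lower bound of order $\max\{h_1,h_2,\sigma\}^{1+\beta}$.

**An unsampled cluster.** Take no noise, and let $L$ be least with $K^L\ge4n/\log n$. Then $h\asymp h_1$. A given level-$L$ cluster is empty with probability $(1-K^{-L})^n\ge n^{-1/2}$.

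The number of empty clusters in $\mathcal G$ thus has mean at least $3\sqrt n/\log n\ge2$. Its indicators are pairwise negatively correlated, so its variance is at most its mean. By Chebyshev's inequality, some cluster in $\mathcal G$ is empty with probability at least $1/2$.

Draw the $t_\alpha$ independently and uniformly from $\{0,t_*\}$. Condition on the addresses and on all amplitudes except that of the first empty cluster in $\mathcal G$. The two remaining fields produce identical data, and their limit sets are at distance at least $ct_*h$. Any estimator therefore has error at least $ct_*h/2$ with overall probability at least $1/4$.

**A displacement hidden by noise.** Assume $h_2\ge h_1$, and let $L$ be least with $h\le h_2$. The assumption gives $h_2^{1+\beta}\le\sigma$, so $U:=\Lambda t_*h\le\sigma/2$. For $\alpha\in\mathcal G$, let $u_\alpha$ be the displacement when $t_\alpha=t_*$ and all other amplitudes vanish.

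Consider observations $Y=x_\omega+\frac\sigma2\varsigma e$, where $\varsigma=\pm1$. Under the null hypothesis, the sign is fair and independent of $\omega$. Under alternative $\alpha$, let
$$\mathbb E[\varsigma\mid\omega]=2u_\alpha(\omega)/\sigma.$$
Then $Y-x^t_\omega$ is conditionally centred and has norm at most $\sigma$. The alternative is thus an instance of (2) for the perturbed field.

The likelihood ratio of one pair $(\omega,\varsigma)$ is $1+2\varsigma u_\alpha(\omega)/\sigma$. The functions $u_\alpha$ have disjoint supports. For $n$ observations, the uniform mixture of the alternatives therefore satisfies
$$\chi^2(\text{mixture},\text{null})\le\frac{\exp(4nK^{-L}U^2/\sigma^2)}{|\mathcal G|}\le\frac{n^{4\Lambda^2c_*^2}}{\frac34(n/\log n)^{\gamma/(2+2\beta+\gamma)}} .$$
For small $c_*$ and large $n$, this is at most $1$, so the total variation distance is at most $1/2$. Every test then errs with probability at least $1/4$ under the null or under some alternative. Each alternative's limit set is at distance at least $ct_*h$ from the null's, which gives the bound $ch_2^{1+\beta}$.

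**Identical observed laws.** Assume $\sigma>0$, and let $L\ge1$ be least with $\Lambda h\le\sigma$. Since $|\mathcal G|>K^{L-1}$, two words $\alpha,\alpha'\in\mathcal G$ share a parent $\bar\alpha$. Put
$$t_\alpha=t_*\cos\vartheta,\qquad t_{\alpha'}=-t_*\sin\vartheta,$$
and set all other amplitudes to zero. The integral $\int u\,d\nu$ is continuous in $\vartheta$, nonnegative at $0$ and nonpositive at $\pi/2$. Choose $\vartheta$ so that it vanishes. Then $x_\omega$ and $x^t_\omega$ have the same mean $\bar x$ on $\bar\alpha\Omega$, while $d_H(A^t,A^0)\ge c\sigma^{1+\beta}$.

Outside $\bar\alpha\Omega$ the two fields agree, and we add no noise. Inside it, draw an independent uniform $\omega'\in\bar\alpha\Omega$ and observe
$$x_\omega+(x^t_{\omega'}-\bar x)\ \text{ for the first field},\qquad x^t_\omega+(x_{\omega'}-\bar x)\ \text{ for the second}.$$
Both noises are centred and bounded by $\Lambda h\le\sigma$. The observed laws coincide. For one of the two fields, the error is therefore at least $d_H(A^t,A^0)/2$ with probability at least $1/2$. This completes the proof of Theorem 4.2. ∎

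## Appendix E: Proofs of the Additional Results

### E.1 Proof of Corollary 4.3

Put $\delta'=C\delta(n,\sigma)$. On the event of Theorem 4.1, let $\hat A_\alpha$ consist of the points of $\operatorname{supp}\hat\mu$ within $\delta'$ of $A_\alpha$. These sets cover the support, and $d_H(\hat A_\alpha,A_\alpha)\le\delta'$.

Their diameters are at most $\Lambda s^{l+1}+2\delta'$, and their mutual distances are at least $gs^l-2\delta'$. The threshold lies strictly between these two numbers, so single linkage returns exactly these sets. A point of $A_\alpha$ is within $\delta'$ of $\hat A_\alpha$ and at least $gs^l-\delta'>\delta'$ from the others.

For the converse, apply Theorem 4.2 to the union of the estimated clusters. ∎

### E.2 Proof of Theorem 4.4

Let $h=s^L$ be the smallest power of $s$ exceeding a large multiple of $\max\{(\log n/n)^{1/\gamma_p},\sigma\}$. As before, either the claim is trivial or (7) holds.

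Let $C_F$ be the Lipschitz constant of $F$. Choose positive integers $l_1,m_3$ and a number $\eta>0$ such that
$$C_Fs^{l_1}\le\tfrac14,\qquad 8\kappa_1^2s^{m_3}\le1,\qquad 8\kappa_1\eta<s^{l_1}.$$
Apply Proposition C.1, and put $\bar b=b+\tau$.

*The estimator.* On each piece, choose any $\hat\theta$ such that $\|\hat\theta F-G^0\|_\infty\le2\eta$ and every $Z_i$ in the piece is within $\bar b$ of $\hat\theta F(\Omega)$. The matrix $\theta$ in (G2) qualifies when $C_0$ is large. Let $\hat A$ be the union of the sets $h\hat\theta F(\Omega)$.

*A sampling event.* For each $(\alpha,T)$, fix a $\frac18$-net $\mathcal N$ of the unit ball of the range of $\theta$. Its size is bounded, because this range has dimension at most $D$. For $v'\in\mathcal N$, fix a minimizer of $\langle\theta F,v'\rangle$ in each depth-$l$ cylinder. Call a word *$(l,v')$-extremal* if it shares its first $l+m_3$ letters with one of these minimizers.

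Fix $w\in[K]^{l_1}$ and $l\ge l_1$. By (G3), each observation has probability at least $cp^L$ of falling in $\alpha T(\Omega)$ with an $(l,v')$-extremal local address in $w\Omega$. By (7) and a union bound, it is likely that such an observation exists for every $(\alpha,T,w,v')$ and every $l_1\le l\le\beta L$. This event depends only on the addresses.

*Extremal observations constrain the fit.* Put $\Delta=(\hat\theta-\theta)F$ and $t=\|\Delta\|_\infty\le4\eta$. We show that $t\le16\bar b$, and may assume $t\ge4\bar b$.

By orthonormality, the Frobenius norm of $\hat\theta-\theta$ is at most $t$. Hence $\Delta$ is $C_Ft$-Lipschitz. There are thus a unit vector $v$ and a word $w\in[K]^{l_1}$ such that $|\Delta-tv|\le t/4$ on $w\Omega$. Choose $v'\in\mathcal N$ within $1/8$ of the projection of $v$ onto the range of $\theta$.

Let $l$ be largest with $s^l>2\kappa_1t$. Then $l_1\le l\le\beta L$. Take an observation with an $(l,v')$-extremal local address $\omega\in w\Omega$. The choice of $\hat\theta$ supplies $\hat\omega$ such that the vector $y=\theta F(\omega)-\theta F(\hat\omega)$ satisfies
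$$|y-\Delta(\hat\omega)|\le2\bar b .$$
It follows that $|y|\le2t$ and $|G(\omega)-G(\hat\omega)|\le t+4\bar b\le2t$. By (G1), the words $\omega$ and $\hat\omega$ share $l$ letters. In particular $\hat\omega\in w\Omega$, and so
$$\langle y,v'\rangle\ge\langle y,v\rangle-\frac t4\ge\frac t2-2\bar b .$$

Let $\omega^*$ be the chosen minimizer in their common depth-$l$ cylinder. Extremality gives
$$\langle y,v'\rangle\le|\theta F(\omega)-\theta F(\omega^*)|\le\kappa_1s^{l+m_3+1}+2b\le\frac t4+2\bar b .$$
Together these inequalities yield $t\le16\bar b$. Hence $d_H(\hat A,A)\le17h\bar b\le C(h^{1+\beta}+\sigma)$, which is the stated bound.

*Optimality.* Let $L$ be least with $p^L\le1/(2n)$, and take $\alpha\in\mathcal G$ from Lemma D.1. Choose $P$ satisfying (3) with $P(\alpha\Omega)=p^L$. With probability at least $1/2$, this cluster is unsampled, and its perturbation leaves the data unchanged. This gives the lower bound $cn^{-(1+\beta)/\gamma_p}$.

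An adversary can also make a field and its translate by $\sigma e$ produce identical data. Their limit sets are at Hausdorff distance $\sigma$, which gives the lower bound $\sigma/2$. ∎

### E.3 Proof of Proposition 4.5

For part 1, take $r_k\equiv k/K$. Then $\mu$ is uniform on an interval of length $1/K$. Moving the root from $0$ to $1/(2Kn)$ changes the law of the sample by at most $1/2$ in total variation. The two-point testing bound gives the claim.

For part 2, we may assume $\eta<1$. Let $L\ge0$ be largest with $nK^{-L}\ge\eta^{-2}\log n$, and put $h=s^L$. If no such $L$ exists, the claim is trivial.

Lemma B.1 does not use the gap. Apply it on each depth-$L$ cylinder, and discretize a bounded subset of $V^d$. We obtain a list of at most $\exp(CK^L\log n)$ maps $\Omega\to\mathbb R^d$, one of which is within $Ch^{1+\beta}$ of the true leaf map. Here $C$ may depend on $d$ but not on $\eta$.

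Add independent noise, uniform on a cube of side $h^{1+\beta}/\eta$, to the data and to each candidate law. After this smoothing, some candidate is within $C\eta$ of the truth in total variation. Yatracos' rule selects a candidate with the same order of error. Let $\hat\mu$ be its unsmoothed law.

The two smoothed laws can be coupled to agree with probability $1-C\eta$. On that event, the underlying points are within $\sqrt d\,h^{1+\beta}/\eta$ of each other. Replacing $\eta$ by $\eta/C$ finishes the proof. ∎

## Appendix F: Limitations

The estimators use the branching factor, the scale factor, and bounds on the smoothness, gap and noise. We do not treat adaptation to these parameters or variable branching. The constants in Theorems 4.1 and 4.4 do not depend on dimension, but they may be very large, and the tolerance in Lemma B.3 comes from a compactness argument.

The targets are the limit set, its distribution and its clusters. We do not estimate the internal centres or the Voronoi cells of [1], and we claim recovery of the generating tree only under the stronger gap of Corollary 4.3. Overlapping fields are covered only by Proposition 4.5. Finally, the floor $\sigma^{1+\beta}$ uses unknown, location-dependent noise, and it need not be optimal when the noise law is known.
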